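# The Price of a Unique Mode in Group Estimation of Multiple Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The GemBag model of Yang, Gan, Narisetty and Liang estimates $K$ Gaussian graphical models jointly. It can recover an edge that is strong in only one class, and its objective function can be tuned to be convex. We ask whether the two properties are compatible as $K$ grows, and show that they are not. With $p$ variables and $n\le p/2$ observations per class, the signal that an edge needs in its strongest class has exact order $\sqrt{(\log p)/n}$ for a local mode, $\sqrt{(K+\log p)/n}$ for the global mode, and $K\sqrt{(\log p)/n}$ for a convex objective, as long as these quantities are small. GemBag priors attain all three rates. The second cannot be improved by any monotone subadditive group penalty, and the third cannot be improved by any such penalty that is concave in the magnitudes of the entries.

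**Keywords:** graphical models, spike-and-slab priors, selection consistency, non-convex optimization, lower bounds

## 1. Introduction

When related populations share a conditional independence graph, their precision matrices are commonly estimated together. The $K$ entries belonging to a pair of variables are treated as a group and penalized jointly (Guo et al., 2011; Danaher et al., 2014; Zhu and Barber, 2015). Gan et al. (2019) and Yang et al. (2021) derived such a penalty from a hierarchical spike-and-slab Lasso prior. The latter procedure is called GemBag.

Yang et al. (2021) proved two kinds of guarantees, neither requiring an incoherence condition. Their Theorems 1 and 2 show that some local mode recovers the common graph if each edge has size of order $\sqrt{(\log p)/n}$ in at least one class. Its other entries may be arbitrarily weak. Their Theorem 4 shows that, after tempering, the objective is strictly convex on a large set, so that the good local mode is the only one. For a single graph, guarantees of these two kinds hold together at no cost in rate (Loh and Wainwright, 2017).

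In this paper, we determine the cost for multiple graphs. Requiring the good mode to be the global mode adds $K$ to $\log p$ in the squared signal strength. Requiring convexity multiplies $\log p$ by $K^2$. Thus, at a fixed small signal strength, a convex GemBag objective needs $n\gtrsim K^2\log p$ observations in every class. The lower bounds hold for all tunings of large families of penalties.

Section 2 describes the estimators, and Section 3 states the results and relates them to earlier work. The appendices contain the proofs.

### Notations

We write $\delta=\sqrt{(\log p)/n}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, $\|\cdot\|_\infty$ is the largest absolute entry, and $|||\cdot|||_\infty$ is the largest absolute row sum. The standard basis of $\mathbb R^K$ is $e_1,\dots,e_K$. For $\boldsymbol\Theta=(\Theta_1,\dots,\Theta_K)$, let $\boldsymbol\theta_{ij}=(\theta_{1,ij},\dots,\theta_{K,ij})$. The *graph* of $\boldsymbol\Theta$ consists of the pairs $i\ne j$ with $\boldsymbol\theta_{ij}\ne0$.

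## 2. Modes of Multiple Bayesian Graphical Models

### 2.1 The Objective Function

Class $k$ supplies $n$ independent observations from $N_p(0,\Sigma_k)$, with precision matrix $\Theta_k^0=\Sigma_k^{-1}$ and sample covariance $S_k$. The classes are independent. We consider

$$F(\boldsymbol\Theta)=\frac12\sum_{k=1}^K\Big\{\operatorname{tr}\big((S_k+\tau I)\Theta_k\big)-\log\det\Theta_k\Big\}+\sum_{i<j}P(\boldsymbol\theta_{ij})$$

on $\Omega=\{\Theta_k\succ0,\ \|\Theta_k\|\le B\text{ for all }k\}$, with $0\le\tau\le\delta$. Convexity of $F$ always refers to $\Omega$ and does not depend on the data.

GemBag uses $P(x)=-(\alpha/n)\log\{\pi(x)/\pi(0)\}$, where $\alpha\ge1$ is the tempering parameter and

$$\pi(x)=p_1\prod_k\big\{p_2\mathrm{LP}(x_k;v_1)+(1-p_2)\mathrm{LP}(x_k;v_0)\big\}+(1-p_1)\prod_k\mathrm{LP}(x_k;v_0).$$

Here $\mathrm{LP}(u;v)=e^{-|u|/v}/(2v)$ and $v_1>v_0$. The term in $\tau$ comes from an exponential prior on the diagonal.

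### 2.2 Inclusion Probabilities

The inclusion probability of entry $k$ of a group $x$ is $\omega_k(x)=\eta_1(x)\eta_2(|x_k|)$ (Yang et al., 2021, Equations 6–8). The factor $\eta_1(x)$ is the share of the first summand in $\pi(x)$, and

$$\eta_2(u)=\frac{p_2\mathrm{LP}(u;v_1)}{p_2\mathrm{LP}(u;v_1)+(1-p_2)\mathrm{LP}(u;v_0)}$$

is nondecreasing for $u\ge 0$. Differentiating the log-odds shows that

$$\eta_1(x)\text{ is a nondecreasing function of }\sum_k\int_0^{|x_k|}\eta_2(u)\,du. \tag{1}$$

### 2.3 Two Families of Penalties

We call a lower semicontinuous $P:\mathbb R^K\to[0,\infty)$ with $P(0)=0$ a **shrinkage penalty** if

- $P(x)\le P(y)$ whenever $|x_k|\le|y_k|$ for all $k$, and
- $P(x+y)\le P(x)+P(y)$ for all $x,y$.

These are group versions of the conditions of Zhang and Zhang (2012). They cover the group graphical lasso, group MCP, the group and bi-level $\ell_0$ penalties, and the penalty of Guo et al. (2011).

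A shrinkage penalty is of **Lasso type** if it is concave on $[0,\infty)^K$. This is the property that lets an EM or reweighting algorithm split into $K$ graphical lasso problems.

Every GemBag penalty is of Lasso type. It is concave on the orthant because $\pi$ is a sum of exponentials there. Its derivative in $|x_k|$ is $(\alpha/n)\{\omega_k/v_1+(1-\omega_k)/v_0\}$. This is positive and nonincreasing in every $|x_l|$, which gives monotonicity and subadditivity.

## 3. Theoretical Guarantees

### 3.1 Conditions

Let $G$ be the graph of $\boldsymbol\Theta^0$, let $\mathcal S$ consist of its ordered edges and the diagonal, and put $\Gamma_k=\Sigma_k\otimes\Sigma_k$.

**(A.1) Model class.** We write $\boldsymbol\Theta^0\in\mathcal M(\beta)$ if $G$ has maximum degree less than $d$, the $|||\cdot|||_\infty$ norms of $\Theta_k^0$, $\Sigma_k$ and $(\Gamma_{k,\mathcal{SS}})^{-1}$ are less than $M$ for all $k$, and

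$$\max_k|\theta^0_{k,ij}|\ge\beta\quad\text{for every edge }\{i,j\}\text{ of }G.$$

**(A.2) Dimensions.** The numbers $d$ and $M$ exceed a large absolute constant, $B\ge2M$, $K\ge2$, and

$$C_*(K+d^2\log^2p)\le n\le p/2,$$

where $C_*$ is large enough in terms of $M$.

We assume (A.2) throughout. Below, $c>0$ is absolute and $C$ depends only on $M$ and $B$.

We say that $P$ **succeeds at $\beta$** if, under every model in $\mathcal M(\beta)$, with probability at least $3/4$ all global minimizers of $F$ have graph $G$. The definition is unchanged if we keep only models in which every class has every edge of $G$. Such models are dense among those with graph $G$, and the law of the data is continuous in total variation.

### 3.2 Local Modes

The first theorem is a baseline. Its positive part is a variant of the results of Gan et al. (2019) and Yang et al. (2021), and its negative part is standard.

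**Theorem 1** *There is a GemBag prior with $\alpha=1$, depending only on $(n,p,K,M,B)$, with the following property. If $\beta\ge C\delta$ and $\boldsymbol\Theta^0\in\mathcal M(\beta)$, then with probability at least $1-1/p$, $F$ has a strict local minimizer $\tilde{\boldsymbol\Theta}$ with graph $G$ and $\|\tilde{\boldsymbol\Theta}-\boldsymbol\Theta^0\|_\infty\le C\delta$.*

*If $\beta\le\delta/\sqrt6$, no estimator recovers $G$ with probability $3/4$ throughout $\mathcal M(\beta)$.*

The proof is in Appendix A.1.

### 3.3 Global Modes

**Theorem 2**

*(i) If $\beta\ge C\sqrt{(K+\log p)/n}$, the local minimizer in Theorem 1 is the unique global minimizer. At this signal strength, a group MCP penalty with strictly convex $F$ also succeeds.*

*(ii) If any shrinkage penalty succeeds at $\beta$, then $\beta\ge c\sqrt{(K+\log p)/n}$.*

The proof is in Appendix A.2. Part (ii) comes from two conflicting demands. If switching on all the entries of a detected edge is expensive, its weak entries stay unfitted and a false edge absorbs them. This limits the effective cost of a whole group to order $\beta^2+K/n$. On the other hand, a clique on $2n$ nodes can exploit the null spaces of the sample covariances and gain a large multiple of $K/n$ per edge.

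The constant required of $d$ and $M$ in this part is very large, and we have not tried to reduce it.

### 3.4 Convex Objectives

**Theorem 3**

*(i) There is a GemBag prior, with $\alpha$ of order $K\log p$, for which $F$ is strictly convex and which succeeds at every $\beta\ge CK\delta$.*

*(ii) If a penalty of Lasso type makes $F$ convex and succeeds at $\beta$, then $\beta\ge c\min(1,K\delta)$.*

The proof is in Appendix A.3, and its lower bound uses components with at most four nodes. To see where $K$ comes from, let $\lambda\gtrsim\delta$ be the slope of the penalty at zero. Fitting $K-1$ weak entries of size $\lambda$ requires their penalty to fall by order $K\lambda^2$. One strong entry can change it by at most order $\lambda\beta$.

Consequently, the signal constant $L_0$ in Theorem 2 of Yang et al. (2021) must grow linearly in $K$ if the conclusions of their Theorems 1 and 4 are to hold as well. There is no conflict for fixed $K$. By Theorem 2(i), the extra loss arises from combining convexity with a penalty of Lasso type.

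GemBag reports the entries with $\omega_k(\hat{\boldsymbol\theta}_{ij})>t$, and one might hope that this step removes the false edges. For a fixed threshold, such as the default $t=1/2$, it does not.

**Theorem 4** *Let $t\in(0,1)$. Take any GemBag penalty for which $F$ is convex and whose slope $\lambda$ at zero satisfies $C\delta/t\le\lambda\le c$. Put $\beta=c\min(1,tK\lambda)$. There is a model in $\mathcal M(\beta)$, with the same support in all classes, under which the rule $\omega_k(\hat{\boldsymbol\theta}_{ij})>t$ returns a wrong support with probability at least $1-2/p$, for every minimizer $\hat{\boldsymbol\Theta}$.*

The proof is in Appendix A.4.

### 3.5 Comparisons with Existing Works

Our upper bounds use the fixed-point method of Ravikumar et al. (2011) and the convexity argument of Loh and Wainwright (2017). The group MCP statement adapts that argument and the regression theory reviewed by Huang et al. (2012), who also ask how local and global solutions for concave group penalties are related. The main contribution here is the matching lower bounds.

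Kolar et al. (2011) compared three convex penalties for support union recovery in the normal means model. There, the ordinary Lasso detects a single entry of size $\sqrt{\log(pK)/n}$, so no power of $K$ is needed. For graphical models, Honorio et al. (2012) obtained logarithmic dependence on $K$, and Bhowal et al. (2026) proved local convexity and support recovery for a multiplicative parametrization. Both assume incoherence. Theorem 2 shows that without incoherence no shrinkage penalty has logarithmic dependence on $K$.

Our four-node graph is the one Meinshausen (2008) used to show that the graphical lasso can be inconsistent. For one class, non-convex penalties repair that example. Theorem 3 gives the cost of the repair for $K$ classes. Zhang et al. (2017) also proved a lower bound over a whole family of regularizers. It concerns the prediction error of a bad local minimum under coordinate-separable penalties, whereas ours concern the support of the global minimum under group penalties.

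Apart from Theorem 4, our lower bounds concern the zero pattern of the minimizer itself. They do not cover two-stage procedures, such as thresholding $K$ separate CLIME estimates (Cai et al., 2011). Nor do they cover fused penalties, which are not monotone.

## Appendix A. Proofs of the Main Results

We use three tools from Appendix B. Lemma 6 constructs an oracle stationary point, Lemma 7 reduces success to small components, and Lemma 8 shows that one row of a minimizer solves a penalized quadratic problem.

In the lower bounds, $a>0$ is a small constant. Constants in $O(\cdot)$ may depend on the numbers $m$ and $\varepsilon$ introduced below, but not on $a$. We choose $\varepsilon$, then $m$, then $a$, and finally the constants in (A.2). A large $C_*$ makes $p$ large and makes $\delta$, $\tau$ and $K/n$ small.

**Regression models.** Let $X_1,\dots,X_m$ be independent standard normal variables. Let $X_f$ be standard normal and jointly Gaussian with them, with $\operatorname{Cov}(X_j,X_f)=A/m$. Call their covariance matrix $\Sigma_*$. We use either $A=\sqrt m/2$ or $(m,A)=(2,6/5)$. Given $v\in\mathbb R^K$, in class $k$ set

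$$X_0=v_k(X_1+\dots+X_m)+\xi,$$

with $\xi$ independent and standard normal.

Then $\theta^0_{k,0j}=-v_k$ for $j\le m$, and $\theta^0_{k,0f}=0$. The other off-diagonal entries are bounded away from zero in terms of $m$. If $\beta\le\|v\|_\infty=O(a)$, the model is regular in the sense of Lemma 7, and $\{0,f\}$ is its only non-edge.

Let $g_{kj}$ be the sample mean of $\xi X_j$ in class $k$, so that $\mathbb Eg_{kj}^2=1/n$. For such arrays, $g_{k\cdot}$ and $g_{\cdot j}$ denote rows and columns. Let $\mathcal E$ be the event that, in every class, all sample second moments of $(X_1,\dots,X_m,X_f,\xi)$ are within $a$ of their means. Its probability is at least $1-1/p$.

Suppose that $P(ae_k)=O(a^2)$ for all $k$. On $\mathcal E$, Lemma 8(c) gives $\hat\Theta_k^{-1}=\operatorname{diag}(1,\Sigma_*)+O(a)$ for every minimizer. In the notation of that lemma, it follows that

$$Q_k=\Sigma_*+O(a),\qquad s_k=v_k(1,\dots,1,A)+g_{k\cdot}+O(a|v_k|),\qquad\|\hat b_{k\cdot}\|=O(\|s_k\|). \tag{2}$$

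### A.1 Proof of Theorem 1

For $p_2=1$, the GemBag penalty is $h(\|x\|_1)$, where

$$h(u)=\frac{\alpha u}{nv_1}+h_0(u),\qquad h_0(u)=-\frac\alpha n\log\big\{\omega_0+(1-\omega_0)e^{-\rho u}\big\}. \tag{3}$$

The numbers $\rho=1/v_0-1/v_1>0$ and $\omega_0=\eta_1(0)\in(0,1)$ can be chosen freely through $v_0$ and $p_1$.

In all upper bounds, take $\tau=n^{-1/2}$ and put $\mu=B^{-2}$. Let $\tilde{\boldsymbol\Theta}$, $Z$ and $C_2$ be as in Lemma 6, and let $\Delta=\boldsymbol\Theta-\tilde{\boldsymbol\Theta}$. The Hessian of $-\log\det$ is at least $\mu I$ on $\Omega$. Therefore

$$F(\boldsymbol\Theta)-F(\tilde{\boldsymbol\Theta})\ge\frac\mu4\sum_{k,i}\Delta_{k,ii}^2+\sum_{i<j}I_{ij},$$

where

$$I_{ij}=\langle Z_{ij},\Delta_{ij}\rangle+\frac\mu2\|\Delta_{ij}\|^2+P(\boldsymbol\theta_{ij})-P(\tilde{\boldsymbol\theta}_{ij}).$$

For $P=h\circ N$ with $N$ a norm, put $u=N(\boldsymbol\theta_{ij})$ and $\tilde u=N(\tilde{\boldsymbol\theta}_{ij})$. Whenever $-Z_{ij}\in h'(\tilde u)\,\partial N(\tilde{\boldsymbol\theta}_{ij})$, and in particular on edges,

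$$I_{ij}\ge\frac\mu2\|\Delta_{ij}\|^2+h(u)-h(\tilde u)-h'(\tilde u)(u-\tilde u). \tag{4}$$

Now set $r=C_2(\delta+\sqrt{K/n})$ and $H=2r^2/\mu$. Choose $\alpha=1$, $v_1=2n^{-1/2}$ and $\omega_0=e^{-nH}$, so that $0\le h_0\le H$. Take $\rho$ so large that $h_0(r/\mu)\ge H/2$ and, on $[\delta,\infty)$,

$$|h_0''|\le\frac\mu{2K},\qquad h_0'\le\min\Big(\frac1{2\sqrt n},\frac{\mu\delta}{4\sqrt K}\Big).$$

Let $\beta\ge\max(4,2C_2)\delta$ and apply Lemma 6 with $\zeta=n^{-1/2}$.

- On a non-edge, $\|Z_{ij}\|\le r$, and concavity of $h_0$ gives $P(x)\ge\min(r\|x\|,r^2/\mu)$. Hence $I_{ij}>0$ unless $\Delta_{ij}=0$.
- On an edge with $\|\Delta_{ij}\|\le\beta/4$, we have $u,\tilde u\ge\delta$ and $|u-\tilde u|\le\sqrt K\|\Delta_{ij}\|$. Hence (4) gives $I_{ij}\ge\mu\|\Delta_{ij}\|^2/4$.

Thus $\tilde{\boldsymbol\Theta}$ is a strict local minimizer.

For the lower bound, it suffices to take $\beta=\delta/\sqrt6$. Compare the identity model with the mixture that puts an entry $\beta$ in $\Theta_1^0$ at one of $\lfloor p/2\rfloor$ disjoint pairs, chosen uniformly. The likelihood ratios of different pairs are independent under the identity model. Each has second moment $\{(1-\beta^2)/\sqrt{1-4\beta^2}\}^n\le e^{3n\beta^2}=\sqrt p$. The $\chi^2$ divergence is therefore at most $\sqrt p/\lfloor p/2\rfloor$. So the total variation distance is below $1/2$, which rules out recovery with probability $3/4$. ∎

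### A.2 Proof of Theorem 2

**Part (i).** For GemBag, only edges with $\|\Delta_{ij}\|>\beta/4\ge\delta$ remain to be treated. The linear part of $h$ cancels in (4), so

$$I_{ij}\ge\frac\mu2\|\Delta_{ij}\|^2-H-\frac{\mu\delta}4\|\Delta_{ij}\|\ge\frac{\mu\beta^2}{64}-\frac{2r^2}\mu.$$

This is positive when $\beta\ge12r/\mu$.

For group MCP, take $N$ Euclidean and $h'(u)=(r-\mu u/2)_+$. Then $P+\mu\|\cdot\|^2/4$ is convex, so $F$ is strictly convex. If $\beta\ge4r/\mu$, Lemma 6 applies with $\zeta=n^{-1/2}$. On non-edges $\|Z_{ij}\|\le h'(0)$, so (4) holds for all pairs and gives $I_{ij}\ge\mu\|\Delta_{ij}\|^2/4$.

**Part (ii).** By Theorem 1, it suffices to rule out success at $\beta\le\sqrt{K/n}$. Suppose that $P$ succeeds at such a $\beta$. Then $\beta\le a$ by (A.2). Define

$$\Phi(z)=\min_x\Big\{\tfrac12\|z-x\|^2+P(x)\Big\},$$

and let $x(z)$ be a minimizer. By monotonicity, $|x_k(z)|\le|z_k|$. Fix $\varepsilon\in(0,1/12]$, to be chosen in Step 4.

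**Step 1. We have $P(ae_k)\le C_1a^2$ for every $k$, with $C_1$ absolute.**

Consider nodes $0,1,2$. In class $k$, let $X_1=aX_0+\xi_1$ and $X_2=2X_1+\xi_2$, with $X_0,\xi_1,\xi_2$ independent and standard normal. The other classes have identity covariance. This model is regular, with edges $\{0,1\}$ and $\{1,2\}$.

From the data $Y$, form $Y'$ by exchanging nodes 1 and 2 in all classes except $k$. The two data sets have the same law. By Lemma 7, concentration and Markov's inequality, there is a realization for which both satisfy the following:

- every minimizer has the true graph;
- all sample covariances are within $a/4$ of their means;
- $\sum_{l\ne k}S_{l,01}^2\le a^2$.

By symmetry, assume that $\min F_Y\le\min F_{Y'}$. Let $\hat{\boldsymbol\Theta}$ minimize $F_Y$, and write $\hat b_{k\cdot}=(b,0)$. Since $s_{k1}>0$, Lemma 8(b) gives $b\ge0$.

Construct $\boldsymbol\Theta'$ by exchanging nodes 1 and 2 in the classes other than $k$, and replacing the row $(b,0)$ by $(0,b)$ in class $k$. The penalty is unchanged. Since $\boldsymbol\Theta'$ lacks the edge $\{0,1\}$, it does not minimize $F_{Y'}$. Therefore

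$$0<F_{Y'}(\boldsymbol\Theta')-F_Y(\hat{\boldsymbol\Theta})=\tfrac12(Q_{k,22}-Q_{k,11})b^2-(s_{k2}-s_{k1})b.$$

Here $s_{k2}-s_{k1}\ge a/2$, and every $Q_l$ has spectrum in $[1/300,300]$ by Lemma 8(a). So $b\ge a/300$. Comparing $\hat b$ with the zero array gives

$$P(be_k)\le P(\hat b_{\cdot1})\le\sum_l\frac{s_{l1}^2}{2Q_{l,11}}\le450a^2.$$

Subadditivity gives the claim with $C_1=300\cdot450$.

**Step 2. We have $\Phi(z)\le\varepsilon\|z\|^2+70K/n$ for all $z$.**

Let $D=\sup_z\{\Phi(z)-\varepsilon\|z\|^2\}\ge 0$. Split any $z$ as $z'+z''$, where $z''$ holds the coordinates larger than $2C_1a/\varepsilon$ in magnitude. Step 1 and subadditivity give

$$P(z'')\le2C_1a\|z''\|_1\le\varepsilon\|z''\|^2,\qquad\Phi(z)\le\Phi(z')+P(z'').$$

So the supremum may be restricted to a cube. Since $\Phi$ is upper semicontinuous and invariant under sign changes, it is attained at some $z\ge0$ with $\|z\|_\infty=O(a)$. Fix this $z$.

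Take $m=\lceil102/\varepsilon\rceil$ and $A=\sqrt m/2$. Build the regression models with

$$v^i=\beta e_1+(i/m)z,\qquad i=0,\dots,m,$$

from the same samples of $(X_1,\dots,X_m,X_f,\xi)$. Put $\bar g=m^{-1}\sum_{j\le m}g_{\cdot j}$ and

$$\nu=\frac1m\sum_{j\le m}\|g_{\cdot j}\|^2+\|g_{\cdot f}\|^2+m\|\bar g\|^2.$$

Then $\mathbb E\nu=3K/n$. By Lemma 7, we can fix a realization in $\mathcal E$ with $\nu\le6K/n$ such that the minimizers for all $m+1$ models have $\hat b_{\cdot f}=0$.

Fix $i$, and write $u_j=v^i+g_{\cdot j}$ and $\bar b=m^{-1}\sum_{j\le m}b_{\cdot j}$. Replacing $Q_k$ and $s_k$ by their leading terms in (2) turns the row objective $J$ into a constant plus

$$J_0(b)=\sum_{j\le m}\Big\{\tfrac12\|u_j-b_{\cdot j}\|^2+P(b_{\cdot j})\Big\}+\tfrac12\|b_{\cdot f}\|^2-\big\langle b_{\cdot f},A(v^i-\bar b)+g_{\cdot f}\big\rangle+P(b_{\cdot f}).$$

From now on $\bar b$ is evaluated at $\hat b$, and $w=A(v^i-\bar b)+g_{\cdot f}$. We use two competitors $b'$. The first has columns $x(u_1),\dots,x(u_m),0$. The second is $\hat b$ with its last column replaced by $x(w)$.

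By (2), $\hat b$ and both competitors have entries $O(a)$ and squared Frobenius norm $O(\|z\|^2+K/n)$. So the competitors are feasible, and

$$J_0(\hat b)\le J_0(b')+\kappa,\qquad\kappa=O\big(a(\|z\|^2+K/n)\big),$$

with the same $\kappa$ for all $i$. Put $\psi_i=m^{-1}\sum_{j\le m}\Phi(v^i+g_{\cdot j})$. The first competitor gives

$$\frac1m\sum_{j\le m}\Big\{\tfrac12\|u_j-\hat b_{\cdot j}\|^2+P(\hat b_{\cdot j})\Big\}\le\psi_i+\kappa. \tag{5}$$

The second gives $\|w\|^2/2\le\Phi(w)+\kappa\le D+\varepsilon\|w\|^2+\kappa$, so $\|w\|^2\le4(D+\kappa)$. Consequently,

$$\|v^i+\bar g-\bar b\|\le\frac{\|w\|+\|g_{\cdot f}\|}A+\|\bar g\|\le5\sqrt{\frac{D+\kappa+\nu}m}. \tag{6}$$

Use $\hat b_{\cdot j}$ as a trial point in $\Phi(u_j+z/m)$. By (5) and (6),

$$\psi_{i+1}\le\psi_i+\kappa+\frac{5\|z\|}m\sqrt{\frac{D+\kappa+\nu}m}+\frac{\|z\|^2}{2m^2}.$$

The trial point $0$ gives $\psi_0\le\beta^2+\nu$. The inequality $\Phi(z)\le2\Phi(z+y)+\|y\|^2$ gives $\Phi(z)\le2\psi_m+2\beta^2+2\nu$. Sum the recursion over $i$, and use $10\|z\|\sqrt{u/m}\le u/2+50\|z\|^2/m$. This yields

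$$D+\varepsilon\|z\|^2=\Phi(z)\le4\beta^2+4\nu+2m\kappa+\frac{D+\kappa+\nu}2+\frac{51}m\|z\|^2.$$

Choose $a$ so small that $(2m+\frac12)\kappa\le\frac\varepsilon2\|z\|^2+K/n$. Since $51/m\le\varepsilon/2$, the terms in $\|z\|^2$ cancel. We obtain $D/2\le4\beta^2+\frac92\nu+K/n\le32K/n$, as required.

**Step 3. Every vector has a cheap unbiased random version.**

Fix $y\in\mathbb R^K$ and put $H_y=70K/n+8\varepsilon\|y\|^2$. We construct a random set $T$ of classes such that

$$\mathbb P(k\in T)=1-6\varepsilon\ \text{ for all }k,\qquad P\Big(\frac{y\,1_T}{1-6\varepsilon}\Big)\le3H_y\ \text{ surely}. \tag{7}$$

Let $\mathcal T=\{T:P(2y1_T)\le3H_y\}$. This family is closed under taking subsets. Given a probability vector $\gamma$, set $z_k=2|y_k|+\sqrt{\gamma_kH_y/\varepsilon}$. Step 2 gives $\Phi(z)\le3H_y$. Hence $T=\{k:x_k(z)\ge2|y_k|\}$ belongs to $\mathcal T$, and

$$\frac{H_y}\varepsilon\sum_{k\notin T}\gamma_k\le\|z-x(z)\|^2\le6H_y.$$

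So every $\gamma$ gives mass at least $1-6\varepsilon$ to some member of $\mathcal T$. By the minimax theorem, some distribution on $\mathcal T$ covers each $k$ with probability at least $1-6\varepsilon$. Independent thinning makes these probabilities exact, which proves (7).

**Step 4. A clique beats the empty graph.**

Let every $\Sigma_k$ be the identity, and restrict attention to the first $2n$ nodes. Let $\Pi_k$ be the projector onto the kernel of this block of $S_k$. It is a uniformly distributed projector of rank $n$. Let $R=e^{3000}$.

Conditionally on the data, apply Step 3 independently to each vector $y_{ij}=(R\Pi_{k,ij})_k$ with $i<j\le2n$, obtaining sets $T_{ij}$. Let $E_k$ be symmetric with zero diagonal and

$$E_{k,ij}=\Pi_{k,ij}\Big(\frac{1\{k\in T_{ij}\}}{1-6\varepsilon}-1\Big).$$

For fixed $k$, the factors in parentheses are independent and centered, with second and fourth moments at most $12\varepsilon$.

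For a matrix $X$ with independent centered entries, Latała (2005, Theorem 2) bounds $\mathbb E\|X\|$ by an absolute constant times

$$\max_i\Big(\sum_j\mathbb EX_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EX_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EX_{ij}^4\Big)^{1/4}.$$

The off-diagonal part of each row of $\Pi_k$ has norm at most one and is spherically symmetric in $\mathbb R^{2n-1}$. Hence $\mathbb E\sum_{i\ne j}\Pi_{k,ij}^4\le3$. Applying Latała's bound conditionally to each triangular half of $E_k$ gives $\mathbb E\|E_k\|\le C'\varepsilon^{1/4}$, with $C'$ absolute.

Choose $\varepsilon$ so that $\varepsilon R^2\le1$ and $2RC'\varepsilon^{1/4}\le1/8$. Call class $k$ good if $R\|E_k\|\le1/2$. By Markov's inequality, at least half of the classes are good with probability at least $3/4$. With positive probability, it also holds that the minimizer of $F$ is diagonal and that all $S_{k,ii}\in[1/2,2]$. Fix such an outcome.

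In each good class, replace the leading block of the minimizer by $\Theta_k'=I+R(\Pi_k+E_k)$. Then $I/2+R\Pi_k\preceq\Theta_k'\preceq(R+2)I$, so the new point is feasible. Since $S_k\Pi_k=0$ on this block,

$$\operatorname{tr}(S_k\Theta_k')\le6n,\qquad\tau\operatorname{tr}\Theta_k'\le n,\qquad\log\det\Theta_k'\ge n\log(R/2).$$

The new block thus contributes at most $\frac n2(8-\log R)$ to the smooth part of $F$. The old block contributed at least $\frac12\sum_i(1+\log S_{k,ii})\ge0$. In total, the smooth part falls by at least $\frac{Kn}4(\log R-8)=748Kn$.

By (7), monotonicity and $\sum_{i<j}\Pi_{k,ij}^2\le n/2$, the penalty rises by at most

$$3\sum_{i<j}H_{y_{ij}}\le420Kn+12\varepsilon R^2Kn\le432Kn.$$

This contradicts global minimality. ∎

### A.3 Proof of Theorem 3

**Part (i).** Put $\ell=2C_2\delta$. In (3), take

$$\omega_0=\frac12,\qquad\rho=\frac\mu{5K\ell},\qquad\alpha=\frac{n\ell}\rho=20C_2^2B^2K\log p,\qquad\frac\alpha{nv_1}=\frac\delta2.$$

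Then $h'(0)\ge C_2\delta$, $h'(u)\le\delta/2+\ell e^{-\rho u}$ and $|h''|\le\ell\rho/4\le\mu/(2K)$.

Along a line with unit direction, $P$ is piecewise smooth with second derivative at least $-\mu/2$, and its derivative jumps only upward. So $P+\mu\|\cdot\|^2/4$ is convex and $F$ is strictly convex.

If $\beta\ge CK\delta$, then $h'(\beta/2)\le\delta$ and Lemma 6 applies with $\zeta=\delta$. On non-edges $\|Z_{ij}\|_\infty\le h'(0)$. Thus (4) holds for all pairs and gives $I_{ij}\ge\mu\|\Delta_{ij}\|^2/4$, so $\tilde{\boldsymbol\Theta}$ is the minimizer.

**Part (ii).** We proceed in three steps.

**Step 1. The penalty is close to a weighted $\ell_1$ norm.**

Restrict $F$ to matrices with diagonal $B/2$ and a single off-diagonal pair $x_k\in[-B/4,B/4]$. The smooth part has second derivative at most $9/B^2\le1/2$ in each $x_k$. So $P+\|\cdot\|^2/4$ is convex on this cube.

The directional derivative of $P$ at zero is therefore finite and convex. On the positive orthant it is also concave, and hence linear. This gives slopes $\lambda_k\ge0$ such that

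$$\sum_k\lambda_k|x_k|-\tfrac14\|x\|^2\le P(x)\le\sum_k\lambda_k|x_k|\qquad\text{for }\|x\|_\infty\le1. \tag{8}$$

**Step 2. If $P$ succeeds at $\beta\le a/3$, then $\delta/2\le\lambda_k\le3\beta$ for all $k$.**

Consider two nodes, and exclude the event, of probability at most $1/p$, that some sample variance is below $1/2$. By convexity, the best diagonal point is a global minimizer exactly when $|S_{k,01}|\le\lambda_k$ for all $k$.

Under the identity model, Lemma 7 shows that these inequalities hold with probability at least $1-5/p$. Given the samples at node 0, $S_{k,01}$ is $N(0,S_{k,00}/n)$. The Gaussian tail lower bound then forces $\lambda_k\ge\delta/2$.

Now put an off-diagonal entry $\beta$ in $\Theta^0_k$ alone. By Lemma 7 and the preceding bound for the other classes, $|S_{k,01}|>\lambda_k$ with probability at least $1-10/p$. Since $\beta>\delta/\sqrt6$ by Theorem 1, we also have $|S_{k,01}|\le3\beta$ with probability at least $1/2$. Hence $\lambda_k\le3\beta$.

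**Step 3. Weak entries create a false edge.**

**Lemma 5** *There are absolute constants $a,c_1>0$ with the following property. Let a shrinkage penalty satisfy (8) with $\delta/2\le\lambda_k\le a$, and put $\Lambda^2=\sum_{k\ge2}\lambda_k^2$. Suppose that $\delta/3\le\beta\le a$ and $\lambda_1\beta\le c_1\Lambda^2$. In the regression model with $(m,A)=(2,6/5)$ and $v=(\beta,\lambda_2,\dots,\lambda_K)$, with probability at least $1/2$ every minimizer satisfies*

$$\sum_{k\ge2}\hat\theta_{k,0f}^2\ge c_1\Lambda^2.$$

**Proof** With probability at least $1/2$, the event $\mathcal E$ holds, $\|g_{1\cdot}\|^2\le18/n$, and $\sum_k\|g_{k\cdot}\|^2\le18K/n$. The last bound is at most $a^2\Lambda^2$, because $\Lambda^2\ge K\delta^2/8$ and $p$ is large. Since $P(ae_k)\le a^2$, (2) applies and gives

$$\|\hat b_{1\cdot}\|=O(\beta),\qquad\sum_{k\ge2}\|\hat b_{k\cdot}\|^2=O(\Lambda^2).$$

Let $J_1$ be the quadratic term of class 1 in $J(\hat b)$. Let $b'$ keep the row $\hat b_{1\cdot}$ and have rows $(0,0,\lambda_k/5)$ for $k\ge2$. By (2) and the upper bound in (8),

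$$J(b')\le J_1+O(\lambda_1\beta)+\Big(\frac1{50}-\frac6{25}+\frac15\Big)\Lambda^2+O(a\Lambda^2).$$

The number in parentheses is $-1/50$.

To bound $J(\hat b)$ from below, drop $P(\hat b_{\cdot f})$, set the first coordinate to zero inside the other two penalties, and apply the lower bound in (8). With $W^2=\sum_{k\ge2}\hat b_{kf}^2$, this gives

$$J(\hat b)\ge J_1+\sum_{k\ge2}\sum_{j=1}^2\Big\{\tfrac14\hat b_{kj}^2+\lambda_k\big(|\hat b_{kj}|-\hat b_{kj}\big)\Big\}-O(\Lambda W)-O(a\Lambda^2).$$

The double sum is nonnegative. Since $J(\hat b)\le J(b')$, we get $\Lambda^2/50\le O(\Lambda W+(a+c_1)\Lambda^2)$. Taking $a$ and $c_1$ small proves the lemma. ∎

Finally, suppose that $P$ succeeds at $\beta\le a/3$, and label the classes so that $\lambda_1$ is the smallest slope. Lemmas 5 and 7 contradict each other unless $\lambda_1\beta>c_1\Lambda^2\ge c_1(K-1)\lambda_1^2$. Hence $\beta\ge c_1K\delta/4$. ∎

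### A.4 Proof of Theorem 4

Here (8) holds with all $\lambda_k=\lambda$. For $c$ small and then $C$ large, the hypotheses of Lemma 5 hold.

Take $\lfloor(p-2)/4\rfloor$ independent copies of its model. Add a separate edge $e$, with unit diagonal and precision entries $(\beta,\delta,\dots,\delta)$, and leave any other nodes isolated. With probability at least $1-2/p$, the conclusion of Lemma 5 holds for some copy, and $\max_k\|S_k-\Sigma_k\|_\infty\le C_3\delta<\lambda$ with $C_3$ absolute.

We first show that every minimizer is block diagonal. Assemble $\boldsymbol\Theta^*$ from minimizers for the components. The derivative of $F$ at $\boldsymbol\Theta^*$ toward any $\boldsymbol\Theta\in\Omega$ has two parts. The first is the derivative toward the block diagonal part of $\boldsymbol\Theta$, which is nonnegative. The second is

$$\sum\big(S_{k,ij}\theta_{k,ij}+\lambda|\theta_{k,ij}|\big),$$

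summed over classes and over pairs in different components. It is positive unless $\boldsymbol\Theta$ is block diagonal. By convexity, every minimizer therefore consists of component minimizers.

Let $e'$ be the non-edge of the copy above. Lemma 8(a,b) gives an absolute $C_4$ such that

$$|\hat\theta_{1,e}|\le C_4\beta,\qquad|\hat\theta_{k,e}|\le C_4\delta,\qquad|\hat\theta_{k,e'}|\le C_4\lambda\qquad(k\ge2).$$

With Lemma 5, the last bound shows that $|\hat\theta_{k,e'}|\ge c_2\lambda$ in at least $c_2K$ classes, for an absolute $c_2>0$. For large $C$, we have $c_2\lambda\ge2C_4\delta$.

If $\omega_2(\hat{\boldsymbol\theta}_e)\le t$, a true entry is missed. Otherwise $\eta_2>t$ on $[C_4\delta,\infty)$. The statistic in (1) is then at least $c_2^2tK\lambda/2$ for $e'$. For $e$ it is at most

$$C_4(\beta+K\delta)\le C_4(c+1/C)\,tK\lambda,$$

which is smaller when $c$ is small and $C$ is large. So in each of those $c_2K$ classes, $\omega_k(\hat{\boldsymbol\theta}_{e'})\ge\omega_2(\hat{\boldsymbol\theta}_e)>t$, and a false entry is selected. ∎

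## Appendix B. Other Proofs

**Lemma 6** *There is $C_2\ge1$, depending only on $M$, with the following property. Let $P=h\circ N$, where $N$ is the $\ell_1$ or $\ell_2$ norm and $h$ is nondecreasing, concave and continuously differentiable. Suppose that $\tau=n^{-1/2}\le\zeta\le\delta$, $h'(\beta/2)\le\zeta$ and $\beta\ge2C_2\delta$.*

*Under any model in $\mathcal M(\beta)$, with probability at least $1-1/p$ there is $\tilde{\boldsymbol\Theta}\in\Omega$ with graph $G$ and $\|\tilde{\boldsymbol\Theta}-\boldsymbol\Theta^0\|_\infty\le C_2\delta$ such that the matrices $Z_k=S_k+\tau I-\tilde\Theta_k^{-1}$ have zero diagonal and the vectors $Z_{ij}=(Z_{k,ij})_k$ satisfy*

- *$-Z_{ij}\in h'(N(\tilde{\boldsymbol\theta}_{ij}))\,\partial N(\tilde{\boldsymbol\theta}_{ij})$ on edges;*
- *$\|Z_{ij}\|_\infty\le C_2\delta$ and $\|Z_{ij}\|\le C_2(\delta+\sqrt K\zeta)$ on non-edges.*

**Proof** Constants here depend only on $M$. Put $U_k=S_k-\Sigma_k$. Since $K\le p$, Bernstein's inequality gives $\max_k\|U_k\|_\infty\le C'\delta$ with probability at least $1-1/(2p)$.

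Consider the box of symmetric arrays $\Delta$ supported on $\mathcal S$ with $\|\Delta\|_\infty\le M(C'+2)\delta$, and take $C_2\ge M(C'+2)$. By (A.2), every such array has $\|\Delta\|_\infty\le1/(3Md)$, and so $\boldsymbol\Theta^0+\Delta\in\Omega$. Under this bound, Lemma 5 of Ravikumar et al. (2011) states that

$$(\Theta_k^0+\Delta_k)^{-1}=\Sigma_k-\Sigma_k\Delta_k\Sigma_k+R_k,\qquad\|R_k\|_\infty\le\tfrac32dM^3\|\Delta_k\|_\infty^2.$$

By (A.2), the remainder is at most $n^{-1/2}$.

Let $\Xi$ range over the symmetric arrays with diagonal $\tau$ whose value on each edge lies in $h'(N(x))\,\partial N(x)$, where $x=\boldsymbol\theta_{ij}^0+\Delta_{ij}$. Since $N(x)\ge\beta/2$, their entries are at most $\zeta$ in magnitude. The set-valued map

$$\Delta\mapsto\Big((\Gamma_{k,\mathcal{SS}})^{-1}(R_k-U_k-\Xi_k)_{\mathcal S}\Big)_{k\le K}$$

sends the box into itself. It has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point. Then $\tilde{\boldsymbol\Theta}=\boldsymbol\Theta^0+\Delta$ satisfies the conditions on the diagonal and on the edges.

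For a non-edge $e$, substitution gives $Z_{k,e}=L_{k,e}+O(\zeta)$, where

$$L_{k,e}=U_{k,e}-\Gamma_{k,e\mathcal S}(\Gamma_{k,\mathcal{SS}})^{-1}U_{k,\mathcal S}.$$

The coefficients in $L_{k,e}$ have $\ell_1$ norm at most $1+M^3$. So $|L_{k,e}|=O(\delta)\le1$ on the event above, which gives the entrywise bound.

The $L_{k,e}$ are independent over $k$, and $\mathbb P(|L_{k,e}|>u)\le2e^{-c'nu^2}$ for $u\le1$. Hence the variables $nL_{k,e}^21\{|L_{k,e}|\le1\}$ are uniformly sub-exponential. Their sum over $k$ is $O(K+\log p)$ with probability at least $1-p^{-4}$. A union bound over $e$ and a larger $C_2$ finish the proof. ∎

A model on $q$ nodes is called *regular* if all its covariance matrices have spectrum in $[1/8,8]$ and every edge has size at least $\beta$ in some class. We only use values of $q$ bounded by an absolute constant. By (A.2), we may therefore assume that $d\ge q$, $M>64q$ and $B\ge10^4q^3$.

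**Lemma 7** *Suppose that $P$ succeeds at $\beta$. Under any regular model on $q$ nodes, with probability at least $1-2q/p$ every minimizer of the $q$-node objective has the true graph.*

**Proof** Take $L=\lfloor p/q\rfloor$ independent copies and pad with isolated nodes. The matrix $\Gamma_{k,\mathcal{SS}}$ is block diagonal, with blocks of dimension at most $q^2$ and eigenvalues at least $1/64$. It follows that the model lies in $\mathcal M(\beta)$.

On the success event, the minimum of $F$ is attained at a block diagonal point. Every combination of component minimizers is then a global minimizer and has the true graph. So $L$ independent copies of the stated event all occur. Each has probability at least $(3/4)^{1/L}\ge1-2q/p$. ∎

**Lemma 8** *Let $P$ be a shrinkage penalty, and let $\hat{\boldsymbol\Theta}$ minimize the objective on $q$ nodes, one of which is labelled 0. Suppose that every $S_k+\tau I$ has spectrum in $[1/10,10]$.*

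*(a) Each $\hat\Theta_k$ has spectrum in $[1/(10q),10q]$, and $\hat\Theta_k^{-1}$ has the same diagonal as $S_k+\tau I$.*

*(b) Let $V_k$ be the inverse of the matrix obtained by deleting row and column 0 of $\hat\Theta_k$. Put $Q_k=(S_{k,00}+\tau)V_k$, $s_k=(S_{k,0j})_{j\ne0}$ and $\hat b_{kj}=-\hat\theta_{k,0j}$. Replace each $\hat\theta_{k,0j}$ by $-b_{kj}$ and re-optimize $\theta_{k,00}$. If all $\|b_{k\cdot}\|\le20q$, the result is feasible, and its objective value is a constant plus*

$$J(b)=\sum_k\Big\{\tfrac12b_{k\cdot}^TQ_kb_{k\cdot}-b_{k\cdot}^Ts_k\Big\}+\sum_{j\ne0}P(b_{\cdot j}).$$

*In particular, $J(\hat b)\le J(b)$ for all such $b$, and $\hat b_{k\cdot}^TQ_k\hat b_{k\cdot}\le2\hat b_{k\cdot}^Ts_k$ for each $k$.*

*(c) If $a\le1/(20q)$ and $P(ae_k)\le C_1a^2$, then $\|S_k+\tau I-\hat\Theta_k^{-1}\|_\infty\le(200q^2+C_1)a$.*

**Proof** (a) Multiplying $\hat\Theta_k$ by a number slightly below one is feasible and does not raise the penalty. Hence $\operatorname{tr}((S_k+\tau I)\hat\Theta_k)\le q$, and $\operatorname{tr}\hat\Theta_k\le10q$. The spectral constraint is thus inactive. Stationarity in the diagonal entries gives the second claim, and with it $\operatorname{tr}\hat\Theta_k^{-1}\le10q$.

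(b) Put $\sigma=S_{k,00}+\tau$. By the Schur complement formula, the smooth terms involving row 0 of class $k$ are

$$\tfrac12\big\{\sigma\theta_{k,00}-2b_{k\cdot}^Ts_k-\log(\theta_{k,00}-b_{k\cdot}^TV_kb_{k\cdot})\big\}.$$

They are minimized at $\theta_{k,00}=1/\sigma+b_{k\cdot}^TV_kb_{k\cdot}$, which yields $J$. The resulting matrix is positive definite with trace at most $10+4000q^3+10q\le B$. The last inequality follows by setting $\hat b_{k\cdot}$ to zero, which does not raise the penalty.

(c) Change one off-diagonal pair of $\hat\Theta_k$ by $\pm a$. The smallest eigenvalue stays at least $1/(20q)$. The smooth part therefore changes by at most $\pm a(S_k-\hat\Theta_k^{-1})_{ij}+200q^2a^2$. By subadditivity, the penalty rises by at most $C_1a^2$. The total change is nonnegative for both signs, which gives the bound. ∎
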